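# A Short Proof of Mean Square Boundedness for a Constrained Distributed Kalman Filter with Bounded Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short proof of the mean square boundedness theorem of He, Hu, Hong, Shi and Fang for their time-based distributed Kalman filter with state equality constraints. We assume a strongly connected network, bounded and uniformly invertible dynamics, and extended collective observability. We also state two conditions that the original argument uses without listing them: the local information matrices are bounded, and the local constraints determine the global constraint uniformly in time. Both are automatic for time-invariant and periodic systems, and two examples show that the theorem is false if either is omitted. The proof follows one covariance along one path of the network and then takes a trace. It needs no lower bound on the covariances and no unrolling of the coupled information recursion over time. Its constants do not depend on the number $L$ of consensus steps, as the $1/L$ bound on the mean square constraint error requires.

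**Index Terms:** distributed Kalman filter, covariance intersection, state equality constraint, collective observability, mean square boundedness.

## I. Introduction

In distributed state estimation, a network of agents tracks a state that no single agent may be able to observe. The correlations between the agents' errors are usually unknown, so many filters fuse estimates by covariance intersection (CI) [2], [3]. Each agent then carries a matrix $P_{k,i}$ that dominates the second moment of its error, and stability follows once these matrices are bounded.

Known constraints on the state can be imposed by projecting the estimate [4]. He, Hu, Hong, Shi and Fang [1] combined projection with CI in their time-based projected distributed Kalman filter (TPDKF), which makes $L$ fusion-projection steps per sample. Their main stability result [1, Theorem 2] assumes extended collective observability (ECO), in which constraints count as measurements. It bounds the error second moment by $(P_1+LP_2)^{-1}$, and that of the constrained coordinates by $\rho_1/L$.

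The standard proof of such bounds is due to Battistelli and Chisci [3]. It is adapted in [1], [5], [6], and its conclusion is the starting point of [7]. The most compact version known to us is that of Hu, Chen, Sun and Yu [8, Theorem 1], which allows switching graphs but has $L=1$ and no constraints. The method first bounds $P_{k,i}^{-1}$ from above. From this it deduces a discount inequality

$$(A_kP_{k,i}A_k^T+Q_k)^{-1}\ge \eta\,A_k^{-T}P_{k,i}^{-1}A_k^{-1},\qquad \eta>0. \tag{1}$$

It then unrolls the resulting recursion over all agents and a time window, and compares the weighted sum with the observability Gramian. In other settings, Chang and Mehta [9] give a boundedness criterion in terms of the agents that can reach a given one, and Li et al. [10] compare covariances with an auxiliary upper-bound system. For TPDKF, the route through (1) has a drawback: $\eta$ must tend to zero as $L$ grows, which cancels the gain of order $L$ (Remark 2).

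Our aim is a simpler proof of [1, Theorem 2] that avoids this route. The contributions are the following.

1. Under Assumptions 1–3 below, we prove both conclusions of that theorem, from the same initial time $N+\bar N$ and with explicit constants independent of $L$. A one-line inequality for $P_{k,i}+I$ across a single edge, followed by a trace, replaces the upper bound on $P_{k,i}^{-1}$, the inequality (1) and the unrolled recursion. The global constraint matrix may also vary in time.
2. We show that Assumption 3, which is not listed in [1], is a correction that the statement needs. The theorem fails if either half of it is dropped.

Section II describes the model and the filter. Section III contains the proof, Section IV gives the two counterexamples, and Section V concludes. The event-triggered filter of [1] is not considered.

*Notations:* Symmetric matrices are compared in the positive semidefinite order. We write $\|\cdot\|$ for the Euclidean or spectral norm, $G^-$ for the Moore–Penrose inverse, and $[a:b]$ for $\{a,\dots,b\}$. Besides the matrix inversion lemma, we use three elementary facts. Inversion reverses the order on positive definite matrices. If $X\le Y$ and $G\ge0$, then $\operatorname{tr}(GX)\le\operatorname{tr}(GY)$. If $X\ge0$, then $X\le\operatorname{tr}(X)I$.

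## II. Problem Formulation and Filter Description

### A. Problem Statement

The state $x_k\in\mathbb R^n$, and the measurement and constraint of agent $i\in\mathcal V=[1:N]$, satisfy

$$x_{k+1}=A_kx_k+\omega_k,\qquad y_{k,i}=H_{k,i}x_k+v_{k,i},\qquad D_{k,i}x_k=d_{k,i}. \tag{2}$$

The noises have zero mean, with $E\{\omega_k\omega_k^T\}\le Q_k$ and $E\{v_{k,i}v_{k,i}^T\}\le R_{k,i}$, where $R_{k,i}>0$. The covariance of $x_0$ is at most $P_0$. The vectors $x_0$, $\omega_k$ and $(v_{k,1},\dots,v_{k,N})$, $k\ge0$, are mutually independent. Measurement noises of different agents at the same time may be correlated, and Gaussianity is not needed. For some positive constants,

$$\beta_2I\le A_kA_k^T\le\beta_1I,\qquad \underline qI\le Q_k\le\bar qI. \tag{3}$$

Write $\Phi_{k,t}=A_{k-1}\cdots A_t$, with $\Phi_{t,t}=I$.

Each $D_{k,i}$ is zero or has full row rank, and $D_k$ is the matrix obtained by stacking them. Together, the local constraints are equivalent to a global constraint $\bar D_kx_k=d_k$, where $\varpi I\le\bar D_k\bar D_k^T\le I$ and $\varpi>0$. The local information matrix of agent $i$ is

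$$G_{k,i}=H_{k,i}^TR_{k,i}^{-1}H_{k,i}+D_{k,i}^TD_{k,i}.$$

The network is described by a row stochastic matrix $\mathcal A=[a_{i,j}]$ with positive diagonal. Let $\mathcal N_i=\{j:a_{i,j}>0\}$, and let $a_{ij,l}$ be the $(i,j)$ entry of $\mathcal A^l$.

**Assumption 1.** The graph of $\mathcal A$ is strongly connected.

A shortest path can be padded with self-loops. Hence, for all $i,j$ and $l\ge N-1$, there is a walk $j=i_0,i_1,\dots,i_l=i$ with $i_{h-1}\in\mathcal N_{i_h}$ for each $h$. In particular, $a_{ij,l}>0$.

**Assumption 2** (ECO)**.** For some integer $\bar N\ge1$, some $\alpha>0$ and all $s\ge0$,

$$\sum_{t=s}^{s+\bar N}\sum_{j\in\mathcal V}\Phi_{t,s}^TG_{t,j}\Phi_{t,s}\ge\alpha I. \tag{4}$$

These are Assumptions 1 and 2 of [1]. The next one is implicit there.

**Assumption 3.** For some $\gamma>0$ and all $k,i$:

(a) $G_{k,i}\le\gamma I$;

(b) $\bar D_k^T\bar D_k\le\gamma D_k^TD_k$.

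Part (a) holds whenever the constant $\eta$ used in the proof in [1] exists (Remark 2), and corresponding bounds are assumed explicitly in [8]. Part (b) always holds if $\bar D_k$ is formed by deleting redundant rows of $D_k$. A condition of this kind is used in [1] when a lower bound on $\bar D_k$ is applied to $D_k$. Both parts hold if the coefficients take only finitely many values.

### B. Filtering Structure

Table I recalls the filter of [1]. Its parameters are an integer $L\ge1$ and scalars $\varepsilon_i>0$. The initialization prescribed in [1] satisfies the condition in the first row.

**Table I. TPDKF at agent $i$**

| Step | Recursion |
|---|---|
| Initialization | $\hat x_{0,i}$ is deterministic, and $P_{0,i}\ge P_0+(\hat x_{0,i}-E\{x_0\})(\hat x_{0,i}-E\{x_0\})^T$ |
| Prediction | $\bar x_{k,i}=A_{k-1}\hat x_{k-1,i}$, $\quad\bar P_{k,i}=A_{k-1}P_{k-1,i}A_{k-1}^T+Q_{k-1}$ |
| Update | $K_{k,i}=\bar P_{k,i}H_{k,i}^T(H_{k,i}\bar P_{k,i}H_{k,i}^T+R_{k,i})^{-1}$ |
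| | $\tilde x^0_{k,i}=\bar x_{k,i}+K_{k,i}(y_{k,i}-H_{k,i}\bar x_{k,i})$, $\quad\tilde P^0_{k,i}=(I-K_{k,i}H_{k,i})\bar P_{k,i}$ |
| For $l\in[0:L-1]$: fusion, | $\check P^l_{k,i}=\big(\sum_ja_{i,j}(\tilde P^l_{k,j})^{-1}\big)^{-1}$, $\quad\check x^l_{k,i}=\check P^l_{k,i}\sum_ja_{i,j}(\tilde P^l_{k,j})^{-1}\tilde x^l_{k,j}$ |
| then projection, with $P=\check P^l_{k,i}$, $D=D_{k,i}$ | $\tilde x^{l+1}_{k,i}=\check x^l_{k,i}-PD^T(DPD^T)^-(D\check x^l_{k,i}-d_{k,i})$ |
| | $\tilde P^{l+1}_{k,i}=P-PD^T(DPD^T+\varepsilon_iI)^{-1}DP$ |
| Output | $\hat x_{k,i}=\tilde x^L_{k,i}$, $\quad P_{k,i}=\tilde P^L_{k,i}$ |

For $k\ge1$ we have $\bar P_{k,i}\ge Q_{k-1}>0$. By the matrix inversion lemma, the later covariance matrices are also positive definite, and

$$\begin{aligned}(\tilde P^0_{k,i})^{-1}&=\bar P_{k,i}^{-1}+H_{k,i}^TR_{k,i}^{-1}H_{k,i},\\ (\tilde P^{l+1}_{k,i})^{-1}&=\sum_ja_{i,j}(\tilde P^l_{k,j})^{-1}+\varepsilon_i^{-1}D_{k,i}^TD_{k,i}.\end{aligned} \tag{5}$$

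The estimation error is $e_{k,i}=\hat x_{k,i}-x_k$, and $\bar e_{k,i}$, $\tilde e^l_{k,i}$, $\check e^l_{k,i}$ are defined likewise. When $\bar D_k=\bar D$ has rank $\bar s>0$, fix a nonsingular $F$ with $\bar DF=[0,\tilde D]$ and $\tilde D\in\mathbb R^{\bar s\times\bar s}$. As in [1], the *constraint estimation error* $\underline e_{k,i}$ consists of the last $\bar s$ coordinates of $F^{-1}e_{k,i}$. Thus $\underline e_{k,i}=\tilde D^{-1}\bar De_{k,i}$.

**Definition 1** (Consistency [2])**.** An error $e$ is consistent with $P$ if $E\{ee^T\}\le P$.

## III. Estimation Performance of TPDKF

### A. One-step Properties

The first lemma is known [1], [2]. It reduces the problem to a bound on $P_{k,i}$.

**Lemma 1.** For all $k\ge0$ and $i\in\mathcal V$, $E\{e_{k,i}e_{k,i}^T\}\le P_{k,i}$.

*Proof.* The standard argument is given in full in the Appendix. ∎

The second lemma contains all that we need about update, fusion and projection.

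**Lemma 2.** Under Assumption 1, there is $c\ge1$, depending only on $\mathcal A$ and the $\varepsilon_j$, such that for all $k,L\ge1$ and $i\in\mathcal V$,

$$P_{k,i}\le c\,\bar P_{k,j}\quad\text{for } j\in\mathcal N_i, \tag{6}$$

$$G_{k,i}\le c\,P_{k,i}^{-1}, \tag{7}$$

$$(L-N+1)\,D_k^TD_k\le c\,P_{k,i}^{-1}. \tag{8}$$

*Proof.* Let $a$ be the least positive entry of $\mathcal A^0,\dots,\mathcal A^{N-1}$. All entries of $\mathcal A^{N-1}$ are positive, and the rows of higher powers are convex combinations of its rows. So every positive entry of every power of $\mathcal A$ is at least $a$. Put $c=\max\{1,\varepsilon_1,\dots,\varepsilon_N\}/a$. Iterating (5) in $l$ gives, as in [1],

$$P_{k,i}^{-1}=\sum_ja_{ij,L}\big(\bar P_{k,j}^{-1}+H_{k,j}^TR_{k,j}^{-1}H_{k,j}\big)+\sum_{l=0}^{L-1}\sum_j\frac{a_{ij,l}}{\varepsilon_j}D_{k,j}^TD_{k,j}.$$

Every term is positive semidefinite, and every nonzero coefficient is at least $1/c$. For (6), keep only $\bar P_{k,j}^{-1}$, noting that $a_{ij,L}\ge a_{i,i}^{L-1}a_{i,j}>0$. For (7), keep the measurement term with $j=i$ and the constraint term with $l=0$. For (8), which is trivial when $L<N$, keep the constraint terms with $l\ge N-1$. ∎

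### B. Mean Square Boundedness

**Theorem 1** (**Mean square boundedness**)**.** Let the system of Section II-A satisfy Assumptions 1–3. There is $\rho>0$, independent of $L$ and of the initialization, such that for all $L\ge1$, $k\ge N+\bar N$ and $i\in\mathcal V$,

$$E\{e_{k,i}e_{k,i}^T\}\le P_{k,i}\le\rho\,\big(I+L\bar D_k^T\bar D_k\big)^{-1}. \tag{9}$$

In particular, suppose that $\bar D_k=\bar D$ has rank $\bar s>0$. Then there are $P_1>0$, $P_2\ge0$ of rank $\bar s$, and $\rho_1>0$, such that for all $L\ge1$ and $i\in\mathcal V$,

$$E\{e_{k,i}e_{k,i}^T\}\le(P_1+LP_2)^{-1}\quad\text{for all } k\ge N+\bar N, \tag{10}$$

$$\sup_{k\ge N+\bar N}\lambda_{\max}\big(E\{\underline e_{k,i}\underline e_{k,i}^T\}\big)<\frac{\rho_1}{L}. \tag{11}$$

*Proof.* **1) Follow one path.** Let $\kappa=c+(c\bar q+1)/\beta_2$. For $j\in\mathcal N_i$, (6) and (3) give

$$P_{t+1,i}+I\le cA_tP_{t,j}A_t^T+(c\bar q+1)I\le\kappa A_t(P_{t,j}+I)A_t^T. \tag{12}$$

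For arbitrary $i,j$ and $k-t\ge N-1$, apply (12) along a walk of length $k-t$ from $j$ to $i$. This yields

$$P_{k,i}\le\kappa^{k-t}\,\Phi_{k,t}(P_{t,j}+I)\Phi_{k,t}^T. \tag{13}$$

**2) Take the trace.** Fix $i$ and $k\ge N+\bar N$. Put

$$m=N+\bar N-1,\qquad s=k-m\ge1,\qquad X=\Phi_{k,s}^{-1}P_{k,i}\Phi_{k,s}^{-T}.$$

For $t\in[s:s+\bar N]$ we have $N-1\le k-t\le m$. So (13) gives $\Phi_{t,s}X\Phi_{t,s}^T\le\kappa^m(P_{t,j}+I)$ for every $j$. By (4),

$$\alpha\operatorname{tr}X\le\sum_{t=s}^{s+\bar N}\sum_j\operatorname{tr}\big(G_{t,j}\Phi_{t,s}X\Phi_{t,s}^T\big)\le\kappa^m\sum_{t=s}^{s+\bar N}\sum_j\operatorname{tr}\big(G_{t,j}P_{t,j}+G_{t,j}\big).$$

Each trace on the right is at most $n(c+\gamma)$, by (7) and Assumption 3(a). Since $P_{k,i}=\Phi_{k,s}X\Phi_{k,s}^T\le\beta_1^m\operatorname{tr}(X)I$, we obtain

$$P_{k,i}\le pI,\qquad p=\frac{(\beta_1\kappa)^m\,nN(\bar N+1)(c+\gamma)}{\alpha}. \tag{14}$$

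**3) Add the constraints.** We have $(L-N+1)\bar D_k^T\bar D_k\le c\gamma P_{k,i}^{-1}$. This follows from (8) and Assumption 3(b) if $L\ge N$, and is trivial otherwise. Using $\bar D_k^T\bar D_k\le I$ and (14),

$$I+L\bar D_k^T\bar D_k\le NI+(L-N+1)\bar D_k^T\bar D_k\le(Np+c\gamma)P_{k,i}^{-1}.$$

Inversion and Lemma 1 give (9) with $\rho=Np+c\gamma$.

If $\bar D_k=\bar D$, then (10) holds with $P_1=I/\rho$ and $P_2=\bar D^T\bar D/\rho$. The eigenvalues of $\bar D(I+L\bar D^T\bar D)^{-1}\bar D^T$ are $\sigma^2/(1+L\sigma^2)\le1/L$, where $\sigma$ runs over the singular values of $\bar D$. Hence $E\{\underline e_{k,i}\underline e_{k,i}^T\}\le(\rho/L)\tilde D^{-1}\tilde D^{-T}$, and (11) holds with $\rho_1=2\rho\|\tilde D^{-1}\|^2$. ∎

**Remark 1.** The bounds (10) and (11) are the two conclusions of [1, Theorem 2]. The last step also allows time-varying coordinates $F_k$ with bounded inverses. Indeed, $\tilde D_k^{-1}\bar D_k=[0,I]F_k^{-1}$ implies $\|\tilde D_k^{-1}\|^2\le\|F_k^{-1}\|^2/\varpi$.

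**Remark 2.** Inequality (12) plays the role that (1) has in [3]. To obtain (1), one absorbs $Q_k$ into $A_kP_{k,i}A_k^T$, which needs a lower bound on $P_{k,i}$. In (12) it is absorbed into $A_kA_k^T$, which needs only (3).

This difference matters for TPDKF. Since $Q_k\ge\underline qI$, inequality (1) forces

$$\eta P_{k,i}^{-1}\le(\beta_1/\underline q)I.$$

By (7), a constant $\eta$ can therefore exist only under Assumption 3(a). By (8), it satisfies $\eta=O(1/L)$ as soon as some $D_k$, $k\ge1$, is nonzero. The lower bound on $P_{k,i}^{-1}$ derived in [1] carries the factor $\eta^{N+\bar N-1}$, so it does not grow with $L$ and does not by itself give (11).

Theorem 1 also gives the exponential decay of the bias stated in [1, Theorem 3].

**Corollary 1** (**Asymptotic unbiasedness**)**.** Under Assumptions 1–3, for each $L\ge1$ and each initialization there are $b>0$ and $\varrho\in(0,1)$ such that $\|E\{e_{k,i}\}\|\le b\varrho^k$ for all $k\ge0$ and $i\in\mathcal V$.

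*Proof.* By (14), we can choose $b$ with $P_{k,i}\le b^2I$ for all $k\ge0$ and all $i$. Define $\varrho$ by $\varrho^{-2}=1+\underline q/(\beta_1b^2)$, so that $\varrho^{-2}A_{k-1}P_{k-1,i}A_{k-1}^T\le\bar P_{k,i}$.

We claim that the deterministic vector $\varrho^{-k}E\{e_{k,i}\}$ is consistent with $P_{k,i}$ for every $i$. This holds at $k=0$. If it holds at $k-1$, the last inequality shows that $\varrho^{-k}E\{\bar e_{k,i}\}$ is consistent with $\bar P_{k,i}$. The means obey the linear error recursions with zero noise, so steps 2)–4) of the Appendix give the claim at $k$. Hence $\varrho^{-k}\|E\{e_{k,i}\}\|\le b$. ∎

## IV. Counterexamples Without Assumption 3

Both systems below are Gaussian, have constant $\bar D_k$, and satisfy (3) and Assumptions 1 and 2. They are not used in the proof of Theorem 1.

### A. Case 1: Unbounded Local Information

Let $N=1$, $n=3$, $A_k=Q_k=I$ and $x_0=\hat x_{0,1}=0$. Let $x_k=(\xi_k,\zeta_k,0)^T$, where $\xi$ and $\zeta$ are independent random walks with standard normal increments. Take standard normal $v_{k,1}$ and

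$$D_{k,1}=\bar D=(0,0,1),\qquad H_{k,1}=(2^k,(-1)^k,0),\qquad R_{k,1}=1.$$

Assumption 3(b) holds. For $z\in\mathbb R^3$, put $u=H_{k,1}z$ and $w=H_{k+1,1}z$. Then $|z_1|\le|u+w|/3$ and $|z_2|=|2u-w|/3$, so $z_1^2+z_2^2\le u^2+w^2$. Thus ECO holds with $\bar N=\alpha=1$.

Put $r_0=0$ and, for $t\ge1$,

$$r_t=2^{-t}y_{t,1}-\xi_t=2^{-t}\big((-1)^t\zeta_t+v_{t,1}\big).$$

Then $B^2=\sum_{t\ge1}E\{(r_t-r_{t-1})^2\}$ is finite. For any $L$, the estimate of $\zeta_k$ is linear in $y_{1,1},\dots,y_{k,1}$. It therefore equals

$$\sum_{t=1}^kg_t\big[(\xi_t-\xi_{t-1})+(r_t-r_{t-1})\big]$$

for some deterministic $g\in\mathbb R^k$. Since $\xi$ is independent of $(\zeta,r)$, its mean square error is

$$\sigma_k^2=\|g\|^2+E\Big\{\Big(\zeta_k-\sum_{t=1}^kg_t(r_t-r_{t-1})\Big)^2\Big\}.$$

The triangle and Cauchy–Schwarz inequalities give

$$\sqrt k=E\{\zeta_k^2\}^{1/2}\le\sigma_k+B\|g\|\le(1+B)\sigma_k.$$

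So the error is unbounded in mean square, and (10) fails for every $L$.

### B. Case 2: Degenerating Local Constraints

Let $N=n=2$, $a_{i,j}=1/2$, $\varepsilon_i=1$, $A_k=Q_k=H_{k,i}=R_{k,i}=I$ and $x_k\equiv0$. Let $v_{k,1}=v_{k,2}=v_k$ be standard normal, and take

$$D_{k,1}=(1,0),\qquad D_{k,2}=(1,2^{-k}),\qquad \bar D=F=I.$$

Assumption 3(a) holds, and $\underline e_{k,i}=e_{k,i}$. Fix $L$. After the first fusion at time $k$, the two agents share a matrix $\check P$ with $I\le\check P^{-1}\le2I$. By (15) below, they also share the error

$$\check e=\check P\Big(\tfrac12\sum_j\bar P_{k,j}^{-1}\bar e_{k,j}+v_k\Big).$$

Hence $E\{\check e\check e^T\}\ge\check P^2\ge I/4$.

The remaining steps are linear, so $e_{k,1}=M_k\check e$ for a deterministic matrix $M_k$. Their information matrices lie between $I$ and $(2L+2)I$, and $1\le\|D_{k,i}\|^2\le2$. The norm of each step is therefore bounded uniformly in $k$.

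Let $u=(0,1)^T$. Fusing two copies of $u$ returns $u$, and a projection moves $u$ by $O(2^{-k})$ because $|D_{k,i}u|\le2^{-k}$. Thus $M_ku\to u$, and

$$E\{\|e_{k,1}\|^2\}\ge\tfrac14\|M_ku\|^2\longrightarrow\tfrac14\qquad(k\to\infty).$$

This holds for every $L$, so no $\rho_1$ satisfies (11).

## V. Conclusions

In this paper, we proved the mean square boundedness theorem of [1] under strong connectivity, ECO and two uniformity conditions, neither of which can be omitted. The stability argument consists of the edge inequality (12) and one trace. It uses no lower bound on the covariances, so its constants remain valid for every number of fusion-projection steps.

## Appendix: Proof of Lemma 1

At $k=0$, the second moment of $e_{0,i}$ is the covariance of $x_0$ plus $(\hat x_{0,i}-E\{x_0\})(\hat x_{0,i}-E\{x_0\})^T$. This is at most $P_{0,i}$. We check that each step of Table I preserves consistency at all agents, omitting indices where possible. For $P>0$, note that $e$ is consistent with $P$ exactly when $P^{-1}e$ is consistent with $P^{-1}$.

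1) *Prediction.* We have $\bar e=Ae-\omega$, where $\omega$ has zero mean and is independent of $e$. Hence $E\{\bar e\bar e^T\}\le APA^T+Q=\bar P$.

2) *Update.* Since $I-KH=\tilde P^0\bar P^{-1}$ and $K=\tilde P^0H^TR^{-1}$,

$$(\tilde P^0)^{-1}\tilde e^0=\bar P^{-1}\bar e+H^TR^{-1}v. \tag{15}$$

The noise $v$ has zero mean and is independent of $\bar e$. So the second moment of (15) is at most $\bar P^{-1}+H^TR^{-1}H=(\tilde P^0)^{-1}$.

3) *Fusion.* Let $z_j=(\tilde P_j^l)^{-1}\tilde e_j^l$ and $z=(\check P_i^l)^{-1}\check e_i^l=\sum_ja_{i,j}z_j$. Convexity of the square gives $zz^T\le\sum_ja_{i,j}z_jz_j^T$. Hence

$$E\{zz^T\}\le\sum_ja_{i,j}(\tilde P_j^l)^{-1}=(\check P_i^l)^{-1}.$$

4) *Projection.* If $D=0$, nothing changes. Otherwise, write $P=\check P^l$ and $\Pi=I-PD^T(DPD^T)^{-1}D$. Since $Dx_k=d$, we have $\tilde e^{l+1}=\Pi\check e^l$. Its second moment is at most

$$\Pi P\Pi^T=P-PD^T(DPD^T)^{-1}DP\le\tilde P^{l+1},$$

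because $(DPD^T)^{-1}\ge(DPD^T+\varepsilon_iI)^{-1}$. ∎
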